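# Minimax Quantiles of Many-Action Episodic Reinforcement Learning at a Fixed Risk Level: a Sharp Constant and Its Breakdown

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability regret bounds for reinforcement learning lose constant or logarithmic factors, so they do not identify the best quantile at a given risk level $\delta$, such as $5\%$. We identify it for acyclic Markov decision processes with $N$ states, $A$ actions, unknown transitions and total reward in $[0,1]$. The limit is $A\to\infty$, with $N$ and $\delta$ fixed and $T\ge A\log^9A$ episodes. For every $\delta<e^{-3/2}$, the minimax quantile of the regret is $(1+o(1))\sqrt{NAT\log(1/\delta)/2}$, which is the formula for a bandit with $NA$ arms. The minimax quantile is strictly larger for all $N\ge2$ when $\delta\ge0.92$, and for all large $N$ when $\delta\ge2/3$. The converse and the algorithm both compare the regret with a sum of functions of independent exponential variables.

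## 1. Introduction

The minimax quantile is the smallest loss that an algorithm can guarantee, with probability $1-\delta$, against every model in a class. Ma et al. [1] study it for estimation. Bongole et al. [2] carry it to the interactive statistical decision making (ISDM) framework of Chen et al. [3]. They obtain a lower bound of order $\sqrt{T\log(1/\delta)}$ for two-armed bandits and propose $\delta$-explicit bounds for episodic reinforcement learning (RL) as future work. Their journal version [4] adds bandits with more arms.

We ask how sharp such a bound can be. At a fixed risk level, $\sqrt{\log(1/\delta)}$ is itself a constant, so the question concerns leading constants. These are hard to obtain in RL. An algorithm must gather evidence about every action, it reaches a state only through other uncertain actions, and it cannot afford a union bound over states. We find the constant for problems with many actions. We also find that whether RL is harder than a bandit depends on the risk level.

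Our contributions concern acyclic Markov decision processes (MDPs) with total reward in $[0,1]$, many actions and sufficiently many episodes.

i. We prove a lower bound on the whole regret distribution, valid for every algorithm (Theorem 1).

ii. We construct an algorithm with an upper bound of the same form (Theorem 2).

iii. We show that the bounds meet at every fixed $\delta<e^{-3/2}\approx0.223$ (Theorem 3(a)).

iv. We show that the resulting formula fails at large risk levels. As $\delta\to1$, the leading constant has order $(1-\delta)^{1/(2N)}$, against $(1-\delta)^{1/2}$ for bandits (Theorem 3(b), (c)).

## 2. Framework

There are states $1,\dots,N$, a terminal state $N+1$, and actions $1,\dots,A$. A model $M$ assigns to each pair $(s,a)$ a joint law for a reward $r\ge0$ and a next state $s'>s$. The class $\mathcal M$ consists of all models in which the total reward is at most $1$ almost surely, from any state and under any policy. This is the normalization of [5]. A finite-horizon MDP with this normalization and a fixed initial state is an instance, with its reachable state–step pairs as states.

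Before episode $t\le T$, the algorithm chooses a policy $\pi_t$ mapping states to actions, using past data and possibly randomization. It then observes a trajectory from state $1$, including the rewards. It knows $N,A,T,\delta$, but not $M$. Write $V^\pi$ and $V^*$ for the value of $\pi$ and the optimal value. The ISDM outcome is the transcript, and the loss is the regret
$$L=\sum_{t=1}^T\big(V^*(1)-V^{\pi_t}(1)\big).$$

**Definition 1 (Minimax quantiles [1, 2]).** For $\delta\in(0,1)$,
$$\mathfrak M(\delta)=\inf_{\rm ALG}\sup_{M}\inf\{\rho\ge0:\mathbb P^{M,\rm ALG}(L>\rho)\le\delta\},$$
$$\mathfrak M_-(\delta)=\inf\{\rho\ge0:\inf_{\rm ALG}\sup_M\mathbb P^{M,\rm ALG}(L>\rho)\le\delta\}.$$

By [2, Thm. 2], $\mathfrak M_-(\delta)\le\mathfrak M(\delta)$. We bound the former from below and the latter from above.

**Definition 2 (Leading constants).** Put $\kappa=\sqrt{NAT/2}$. The *many-action limit* is $A\to\infty$ with $N$ fixed and $T\ge A\log^9A$. In this limit, let
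$$\underline\phi_N(\delta)=\liminf\mathfrak M_-(\delta)/\kappa,\qquad \overline\phi_N(\delta)=\limsup\mathfrak M(\delta)/\kappa .$$

## 3. Main Results

**Conventions.** Logarithms are natural, and $E_1,E_2,\dots$ are independent exponential variables of mean one. Functions on states vanish at $N+1$. We write $\mathcal T_aV(s)=\mathbb E[r+V(s')\mid s,a]$. Fix a policy that is optimal from every state. Let $a_s$ be its action at $s$, and $q_s$ the probability that it visits $s$.

### 3.1. A comparison with independent variables.

An algorithm can correlate its errors at different states. The following lemma handles this dependence in both of our bounds. The idea is borrowed from direct product theorems for decision trees [6].

**Lemma 1.** Let $\nu_{i,t}$, for $i\le k$ and $0\le t\le n$, be adapted random probability measures on $\mathbb R$, deterministic at $t=0$. Suppose that at each step only one of them can change, and that its index is predictable. If every tail $\nu_{i,t}((y,\infty))$ is a supermartingale, then so is every tail of the convolution $\nu_{1,t}*\dots*\nu_{k,t}$. The same holds for submartingales.

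*Proof.* Suppose index $i$ is the one that can change at step $t$. Let $\lambda$ be the convolution of the other measures, which is known before the step. The tail of the full convolution is $\int\nu_{i,t}((y-x,\infty))\,\lambda(dx)$. Take conditional expectations under the integral. ∎

### 3.2. A lower bound on the regret distribution.

We next place several independent search problems inside one MDP.

**Theorem 1 (Converse).** Fix positive integers $N_1+\dots+N_k=N$ and numbers $u_1,\dots,u_k>0$. Put $w_i=N_i/N$ and
$$Y=\sum_{i=1}^kw_i\min\{u_i,\ E_i/u_i\}.$$
In the many-action limit, for every $\rho\ge0$,
$$\liminf\ \inf_{\rm ALG}\sup_M\mathbb P^{M,\rm ALG}(L>\rho\kappa)\ge\mathbb P(Y>\rho).$$
For $k=1$ this also holds with varying $N$, provided $A\to\infty$ and $T/(NA)\to\infty$.

*Proof.* *i) (Models.)* Split the states into consecutive blocks of sizes $N_i$. Within a block, action $A$ moves to the next state with reward zero, except at the last state of the block. Every other pair ends the episode with a Bernoulli reward. We call these $n_i=N_i(A-1)+1$ pairs the arms of block $i$.

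Now modify state $1$. For each $i\ge2$, every action moves with probability $w_i$ to the first state of block $i$, with reward zero. With the remaining probability $w_1$, it acts as before. Thus a policy selects one arm per block, and an episode plays the arm of block $i$ with probability $w_i$.

Independently in each block, choose a uniformly random special arm and give it mean $\frac12+\Delta_i$, where $\Delta_i=u_i\kappa/T\to0$. All other arms have mean $\frac12$. It suffices to bound the tail of $L$ under this prior.

Let $\tilde L$ be the sum of the gaps of the arms actually played. Given the model, $L-\tilde L$ is a sum of martingale differences with variance at most $T\max_i\Delta_i^2=o(\kappa^2)$. With probability tending to one, every block $i$ is played at least $T_i=\lfloor w_iT-T^{2/3}\rfloor$ times. Let $W_i$ be the fraction of its first $T_i$ plays that miss the special arm. Then $\tilde L\ge\sum_i\Delta_iT_iW_i$. Hence, with probability $1-o(1)$ uniformly over algorithms,
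$$L/\kappa\ge\sum_iw_iu_iW_i-o(1).\tag{1}$$

*ii) (One block.)* Consider any strategy for block $i$ alone. Fix $0\le y<y'\le1$ and put $t=\lfloor y'T_i\rfloor$. Let $P$ be the joint law of the special arm and the first $t$ plays. Let $Q$ be the corresponding law when the special arm also has mean $\frac12$.

Under $Q$, the special arm is played $t/n_i$ times in expectation. Therefore
$$\mathrm{KL}(Q\|P)=\frac t{n_i}\cdot\frac12\log\frac1{1-4\Delta_i^2}\to u_i^2y'.$$
Let $\mathcal E$ be the event that it is played fewer than $t-yT_i$ times in these $t$ plays. This event implies $W_i>y$, and $Q(\mathcal E)\to1$ by Markov's inequality. With $h$ the binary entropy, data processing gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log\frac1{P(\mathcal E)}-h(Q(\mathcal E)).$$
Taking the limit and then $y'\downarrow y$, we obtain, uniformly over strategies,
$$\mathbb P(W_i>y)\ge e^{-u_i^2y}-o(1),\qquad0\le y<1.\tag{2}$$

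*iii) (All blocks.)* Condition on the sequence of blocks, assuming that block $i$ appears at least $T_i$ times for each $i$. The posterior of the special arms is a product whose $i$th factor depends only on the history of block $i$.

Define $\nu_{i,t}((y,\infty))$ as the least posterior probability of $\{W_i>y\}$ over all ways of continuing block $i$ after episode $t$. This is a finite dynamic program. As a function of $y$, it is the tail of a probability measure on $\{0,1/T_i,\dots,1\}$. By the Bellman inequality it is a submartingale under any algorithm. At the end, $\nu_{i,T}$ is the point mass at $W_i$.

Apply Lemma 1 after rescaling the $i$th measure by $w_iu_i$. It shows that $\sum_iw_iu_iW_i$ stochastically dominates the same sum formed from independent variables with laws $\nu_{i,0}$. By (2), every weak limit of $\nu_{i,0}$ dominates the law of $\min\{1,E_i/u_i^2\}$. The portmanteau theorem and (1) complete the proof. ∎

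**Remark 1.** The two-point method [2, Thm. 4] cannot certify more than $\sqrt{2T\log(1/\delta)}$ on this class. Apply its total variation condition to algorithms that repeat one policy. By Hoeffding's inequality, the value of each policy then differs between the two models by at most $D=\sqrt{2\log(1/\delta)/T}$. A transcript that repeats the first model's optimal policy has losses summing to at most $2TD$. The certified bound is therefore at most $TD$.

### 3.3. An upper bound on the regret distribution.

The upper bound replaces the minimum in Theorem 1 by an average.

**Theorem 2 (Achievability).** There is an absolute constant $C$, and for each $u>0$ a constant $C_u$, with the following property. Suppose $A\ge2$, $A^{-1/11}\le\epsilon\le1/\log A$ and $T\ge A\epsilon^{-9}$. Put $\eta=C_uN^C\sqrt\epsilon$. Then there is an algorithm such that every $M\in\mathcal M$ has a probability vector $w$ with
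$$\mathbb P^{M,\rm ALG}\big(L>(1+\eta)\rho\kappa\big)\le\mathbb P\Big(\sum_{s=1}^Nw_s\frac{u+E_s/u}2>\rho\Big)+\eta\qquad\text{for all }\rho\ge0.$$

In this subsection, $O(\cdot)$ hides a constant depending on $u$ times an absolute power of $N$. We put $\Lambda=2\log A$. The algorithm starts with a coarse localization of $V^*$, using optimistic and pessimistic value iteration as in [7, 8].

**Lemma 2 (Localization).** Let $T_0\ge A$. In $T_0$ episodes one can compute a policy $\underline\pi$ and functions $\underline V,\overline V$ with values in $[0,2N]$ such that the following holds with probability $1-O(1/A)$. The regret of these episodes is $O(\sqrt{AT_0\Lambda})$, and for all $s,a$,
$$\underline V\le V^*\le\overline V,\qquad \mathcal T_a\overline V(s)\le\overline V(s),\qquad \mathcal T_{\underline\pi(s)}\underline V(s)\ge\underline V(s),$$
$$q_s\big(\overline V(s)-\underline V(s)\big)=O\big(\sqrt{A\Lambda/T_0}\big).$$

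*Proof.* Put $n_0=\lceil T_0/A\rceil$. For a pair visited $n$ times, form the empirical operator $\hat{\mathcal T}$ from its first $\min(n,n_0)$ samples, with value zero if $n=0$. Set
$$b(n)=\sqrt\Lambda\,n_0^{1/4}\max\{1,\min(n,n_0)\}^{-3/4},\qquad\omega(s,a)=3N^2b(n).$$

Consider the empirical mean of a reward or of a transition indicator. By Hoeffding's maximal inequality, its error exceeds $b(n)$ for some $n\in(2^{-i-1}n_0,2^{-i}n_0]$ with probability at most $2\exp(-2^{(i+1)/2}\Lambda)$. Sum over $i\ge0$ and over all these means. With probability $1-O(1/A)$, we then have $|\hat{\mathcal T}_aV(s)-\mathcal T_aV(s)|\le\omega(s,a)$ at all times, for all $V$ with values in $[0,2N]$.

Before each episode, compute by backward induction
$$\overline V(s)=\min\Big\{2(N+1-s),\ \max_a\big[\hat{\mathcal T}_a\overline V(s)+2\omega(s,a)\big]\Big\},$$
and play the maximizing actions. Let $\underline V(s)$ be $\max_a[\hat{\mathcal T}_a\underline V(s)-\omega(s,a)]$ clipped to $[0,1]$, with maximizer $\underline\pi(s)$.

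On the confidence event, $\underline V(s)\le\mathcal T_{\underline\pi(s)}\underline V(s)$, and hence $\underline V\le V^*\le1$. Using also $\mathcal T_a\overline V(s)\le2(N+1-s)-1$, we get for every $a$
$$\overline V(s)-\mathcal T_a\overline V(s)\ge\min\{1,\omega(s,a)\}\ge\tfrac12\big(\mathcal T_a\underline V(s)-\underline V(s)\big).$$
Summing these residuals along the optimal policy gives $0\le V^*-\underline V\le2(\overline V-V^*)$. Since the residuals of $\overline V$ are nonnegative, it also gives $q_s(\overline V-V^*)(s)\le(\overline V-V^*)(1)$. Thus
$$q_s(\overline V-\underline V)(s)\le3(\overline V-V^*)(1).\tag{3}$$

At a played action, the residual of $\overline V$ is at most $\min\{2N,3\omega\}$. The sum of $\omega$ over all visits is
$$O\big(A\sqrt{\Lambda n_0}+T_0\sqrt{\Lambda/n_0}\big)=O\big(\sqrt{AT_0\Lambda}\big).$$
By Azuma's inequality, $\sum_{t\le T_0}(\overline V_t(1)-V^{\pi_t}(1))=O(\sqrt{AT_0\Lambda})$ with probability $1-O(1/A)$. This bounds both the regret and $\sum_t(\overline V_t-V^*)(1)$. Output the objects from the episode with the smallest $\overline V_t(1)$ and apply (3). ∎

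**The algorithm.** Set
$$\beta=\frac u{4\kappa},\qquad T_0=\lceil\epsilon^2T\rceil,\qquad m=\lceil\epsilon^4T\rceil,\qquad B=\frac{\beta T}{\epsilon^2}.$$
Run Lemma 2 and divide the remaining episodes into epochs. Epoch $j$ uses a *price* for each state,
$$V_j(s)=\underline V(s)+\xi_j(s)\big(\overline V(s)-\underline V(s)\big),\qquad\xi_j(s)\in[0,1].$$
The *profit* of a transition is $z=r+V_j(s')-V_j(s)$, so $|z|\le\bar z:=2N+1$. The prices are adjusted so that each action may lose about $\beta$ per episode.

Each state keeps a shortlist $\mathcal A_s$ of actions, initially empty, and a vector $\Theta_s$, initially zero. Let $\Phi_s(\xi)=(1,\xi(s),\dots,\xi(N))$. Epoch $j$ runs as follows.

1. *Set prices.* For $s=N,\dots,1$, consider the affine function
$$F(\zeta)=\big\langle\Theta_s,(1,\zeta,\xi_j(s+1),\dots,\xi_j(N))\big\rangle.$$
If $F(0)\le0$, set $\xi_j(s)=0$. Otherwise, if $F(1)\ge0$, set $\xi_j(s)=1$. Otherwise take the root of $F$ in $(0,1)$.

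2. *Play.* If $\xi_j(s)=0$, the state is *passive*: play $\underline\pi(s)$ and set $\ell_j(s)=0$. Otherwise it is *active*. Give each action an initial score, equal to $B$ on $\mathcal A_s$ and $0$ elsewhere. At each visit, play an action of highest score and add its profit to its score. The *depth* $\ell_j(s)$ is the largest value that $(-\text{highest score})_+$ takes during the epoch.

3. *Stop.* End the epoch after $m$ episodes, after an episode in which some depth reaches $\beta m$, or at time $T$, whichever comes first. Let $m_j$ be its length.

4. *Update.* At each active state, add one action of highest final score to $\mathcal A_s$. At every state, put $d_j(s)=\beta m_j-\ell_j(s)$. Let $\tilde d_j(s)=\min\{d_j(s),0\}$ if $\xi_j(s)=1$, and $\tilde d_j(s)=d_j(s)$ otherwise. Add $\tilde d_j(s)\Phi_s(\xi_j)$ to $\Theta_s$.

Ties are broken by a fixed rule. Each state is visited at most once per episode, so these rules determine a policy before the episode starts.

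*Proof of Theorem 2.* The claim is trivial if $\eta\ge1$. We may therefore assume that $\epsilon$ is smaller than any required inverse polynomial in $N$. Condition on an outcome of the first $T_0$ episodes that satisfies Lemma 2. Their regret is $O(\sqrt\epsilon\,\kappa)$, and
$$q_s(\overline V-\underline V)(s)=O(\Gamma),\qquad\Gamma:=\epsilon^{-3/2}\sqrt{A/T}\le\epsilon^3.\tag{4}$$
The assumption on $T$ also gives $\bar z=O(\beta m)$. There are six steps.

*i) (Balance.)* We claim that $\tilde d_j(s)\langle\Theta_s,\Phi_s(\xi_j)\rangle\le0$ just before each update. At $\xi_j(s)=0$, the first factor is nonnegative and the second is nonpositive. At $\xi_j(s)=1$ the signs are reversed. In between, the second factor vanishes.

A depth grows by at most $\bar z$ per episode, so $|\tilde d_j(s)|\le\beta m+\bar z$. Let $J$ be the number of epochs. Expanding $\|\Theta_s\|^2$ shows that the final vector satisfies $\|\Theta_s\|=O(\beta m\sqrt J)$. Its first coordinate, together with $\tilde d_j\le d_j$, gives
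$$\sum_j\ell_j(s)\le\beta T+\|\Theta_s\|.$$
Every epoch but the last has length $m$ or a depth of at least $\beta m$. Hence $J\le1+(N+1)T/m+O(\sqrt J)$. We conclude that, deterministically,
$$J=O(\epsilon^{-4}),\qquad\|\Theta_s\|=O(\epsilon^2\beta T),\qquad\sum_j\ell_j(s)\le(1+O(\epsilon^2))\beta T.\tag{5}$$

*ii) (Cost of exploration.)* The total reward of an episode in epoch $j$ equals $V_j(1)$ plus the sum of its profits. By Azuma's inequality, with probability $1-O(1/A)$,
$$L\le\sum_jm_j\big(V^*(1)-V_j(1)\big)-\sum z+O(\sqrt\epsilon\,\kappa),$$
where we used $\sqrt{T\Lambda}=O(\sqrt\epsilon\,\kappa)$.

At passive states, profits have nonnegative conditional mean, because $V_j\ge\underline V$ and $V_j(s)=\underline V(s)$. Their total is at least $-O(\sqrt{T\Lambda})$ with probability $1-O(1/A)$.

At an active state, a score changes only while it is the highest. Every final score is thus at least $-\ell_j(s)-\bar z$. The total profit of the state in the epoch is then at least $-A(\ell_j(s)+\bar z)-BJ$.

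Now $NA\beta T=u\kappa/2$. The assumptions on $T$ and $A$ give $AJ=O(\sqrt\epsilon\,\kappa)$ and $BJ^2=O(\epsilon^{-10}\kappa/A)=O(\epsilon\kappa)$. With (5), this yields
$$L\le\frac{u\kappa}2+\sum_jm_j\big(V^*(1)-V_j(1)\big)+O(\sqrt\epsilon\,\kappa).\tag{6}$$

*iii) (From time to depth.)* Let $x_j(s)=\mathcal T_{a_s}V_j(s)-V_j(s)$ be the mean profit of the optimal action. Telescoping along the optimal policy gives
$$V^*(1)-V_j(1)=\sum_sq_sx_j(s).$$
We have $\mathcal T_{a_s}V^*(s)=V^*(s)$ and $q_s\mathbb P(s'\mid s,a_s)\le q_{s'}$ for $s'\le N$. By (4), $q_s|x_j(s)|=O(\Gamma)$ for every possible $\xi_j\in[0,1]^N$. Since $x_j(s)$ is affine in $\xi_j(s),\dots,\xi_j(N)$, we can write
$$q_sx_j(s)=\langle\alpha_s,\Phi_s(\xi_j)\rangle,\qquad\|\alpha_s\|=O(\Gamma),$$
with $\alpha_s$ independent of $j$.

If $\xi_j(s)=1$, then $x_j(s)\le\mathcal T_{a_s}\overline V(s)-\overline V(s)\le0$. Thus $d_j(s)x_j(s)\le\tilde d_j(s)x_j(s)$ in every epoch. Substituting $\beta m_j=\ell_j(s)+d_j(s)$, we get
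$$\sum_jm_jq_sx_j(s)\le\frac1\beta\sum_j\ell_j(s)\,q_sx_j(s)_++\frac{\langle\alpha_s,\Theta_s\rangle}\beta.\tag{7}$$
By (5), the last term is $O(\Gamma\epsilon^2T)=O(\sqrt\epsilon\,\kappa)$.

*iv) (One supermartingale per state.)* Put $v_s=q_s\operatorname{Var}(r+V^*(s')\mid s,a_s)$. By orthogonality of martingale increments, $\sum_sv_s$ is the variance of the optimal policy's total reward. Hence $\sum_sv_s\le1/4$.

The profit differs from the centred variable $r+V^*(s')-V^*(s)$ by at most $|V_j-V^*|(s)+|V_j-V^*|(s')$. As in step iii), this gives
$$q_s\mathbb E[z^2\mid s,a_s]\le v_s+O(\Gamma).$$
Define
$$\bar v_s=v_s+\epsilon,\qquad\theta_j(s)=\frac{2q_sx_j(s)_+}{\bar v_s}=O(\epsilon^2).$$
If $\theta=\theta_j(s)>0$, then $q_s>0$, and Taylor's formula gives
$$q_s\big(\mathbb E[e^{-\theta z}\mid s,a_s]-1\big)\le\frac{\theta^2}2\Big(e^{\theta\bar z}\big(v_s+O(\Gamma)\big)-\bar v_s\Big)\le0.$$

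Let $Z_s$ start at zero and change by $-\theta_j(s)z$ whenever $a_s$ is played at the active state $s$ in epoch $j$. Then $e^{Z_s}$ is a supermartingale, indexed by transitions. Write $Z_s^*$ for the overall maximum of $Z_s$.

*v) (Depth is bounded by $Z_s^*$.)* Fix $s$. Let $j_s$ be the epoch at whose end $a_s$ first enters $\mathcal A_s$, with $j_s=J$ if it never does.

Suppose that at some moment of an epoch all scores are at most $-\ell_j(s)$. Afterwards at most one score exceeds $-\ell_j(s)$, because an action with such a score is played until its score falls back. Such a moment exists if $\ell_j(s)>0$. It also exists if $\ell_j(s)=0$ and an action outside the shortlist is played.

It follows that in an active epoch $j<j_s$, the final score of $a_s$ is at most $-\ell_j(s)$. Otherwise $a_s$ would have been played, would be the unique leader at the end, and would be shortlisted. In epoch $j_s$, if the state is active, the score of $a_s$ is at most $-\ell_{j_s}(s)$ at some moment. This score starts at zero in all these epochs, so
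$$\sum_{j\le j_s}\theta_j(s)\ell_j(s)\le Z_s^*.$$

For $j>j_s$, a positive depth requires the score of $a_s$ to fall from $B$ to below zero. Then $Z_s$ rises by at least $\theta_j(s)B$ above its value at the start of the epoch. By Ville's inequality, a rise of $\Lambda$ has probability at most $A^{-2}$ for each epoch. By (5), no such rise occurs at any state, with probability $1-O(1/A)$.

On this event, $\theta_j(s)\le\Lambda/B$ whenever $j>j_s$ and $\ell_j(s)>0$. Using (5) again,
$$\sum_j\theta_j(s)\ell_j(s)\le Z_s^*+O(\Lambda\beta T/B)=Z_s^*+O(\epsilon).\tag{8}$$

*vi) (Conclusion.)* Let $w_s=\bar v_s/\sum_{s'}\bar v_{s'}$, which depends only on $M$ and $\epsilon$. Combine (6)–(8) with $\sum_s\bar v_s\le\frac14+N\epsilon$. Outside an event of probability $O(1/A)$,
$$\frac L\kappa\le\frac u2+\frac{1+4N\epsilon}{2u}\sum_sw_sZ_s^*+O(\sqrt\epsilon).\tag{9}$$

Let $\nu_{s,t}$ be the law of $\max\{\max_{t'\le t}Z_{s,t'},\ Z_{s,t}+E_s\}$, where the history is held fixed and $E_s$ is independent of it. Let $\tau$ be the first time that $Z_s$ exceeds $y$. The tail of $\nu_{s,t}$ at $y$ equals
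$$\min\{1,\exp(Z_{s,t\wedge\tau}-y)\},$$
which is a supermartingale. Initially this law is exponential, and at the end it is supported on $[Z_s^*,\infty)$. A transition changes only the measure of the current state.

By Lemma 1, applied after rescaling by $w_s$, the sum $\sum_sw_sZ_s^*$ is stochastically dominated by $\sum_sw_sE_s$. Insert this in (9) and absorb the errors and failure probabilities in $\eta$. ∎

**Remark 2.** The confidence bounds of Lemma 2 affect only lower-order terms. The leading term involves no union bound, and the rule that sets prices uses no variance estimate.

## 4. Relation to Prior Works

The order of the minimax regret in tabular episodic RL is known up to logarithms from the upper bounds of [7, 9] and the lower bound of [10]. Zamir et al. [11] address the remaining logarithmic gap for expected regret. For time-homogeneous MDPs, where states can be revisited, [12] reports a separation from contextual bandits. These works concern rates. Our equality and our separation concern the leading constant of a quantile, in the narrower regime of many actions.

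The closest upper bounds are those of Lee and Oh [13], who control the regret distribution of an algorithm with a bonus inversely proportional to the visit count. Their bounds already have the form of an exploration cost plus a term linear in $\log(1/\delta)$, as in Theorem 2. For bandits with rewards in $[0,1]$, tuning their bound gives the leading term $\sqrt{\frac32AT\log(4/\delta)}$. At $\delta=0.05$, this is about $2.1$ times the value found below. Their RL bounds have further logarithmic factors.

The closest quantile converses are the bandit bounds in [2, 4] and [14, Ch. 17]. Embedding a bandit in an MDP follows [10]. Step ii) of Theorem 1 is the data-processing argument of [15], which is the reverse-KL case of the interactive Fano method [3].

The price rule is an instance of Blackwell approachability [16], in the form used in defensive forecasting [17]. Playing the highest cumulative score is related to Kelly's least-failures rule [18]. The new step is to couple these two rules. The price rule converts time spent with low prices into depth, in (7). The score rule then bounds the weighted depth by one exponential variable per state, in (8).

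## 5. The Minimax Quantile at a Fixed Risk Level

We now compare the two bounds. We use a result of Roosta-Khorasani, Székely and Ascher [19, Thm. 2], with shape and rate equal to one. It states that for every probability vector $w$ and every $x>3/2$,
$$\mathbb P\Big(\sum_sw_sE_s\ge x\Big)\le e^{-x}.\tag{10}$$

**Theorem 3.** Fix $\delta\in(0,1)$.

(a) *Sharp constant.* If $\delta<e^{-3/2}$, then in the many-action limit both $\mathfrak M(\delta)$ and $\mathfrak M_-(\delta)$ equal
$$(1+o(1))\sqrt{\frac{NAT\log(1/\delta)}2}.$$
There is an absolute $c>0$ such that this also holds for varying $N\le A^c$, as $A\to\infty$ with $T\ge A^2$.

(b) *All risk levels.* With $p=(1-\delta)^{1/N}$,
$$\max\Big\{\log\frac1\delta,\ \frac p{eN}\Big\}\le\underline\phi_N(\delta)^2\le\overline\phi_N(\delta)^2\le\log\frac1{1-p}.$$
In particular, for bandits ($N=1$) the formula in (a) holds at every $\delta$. For each fixed $N$, both leading constants have order $(1-\delta)^{1/(2N)}$ as $\delta\to1$.

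(c) *Breakdown.* If $N\ge2$ and $\delta\ge0.92$, then $\underline\phi_N(\delta)>\sqrt{\log(1/\delta)}$. There is an absolute $N_0$ such that the same holds whenever $N\ge N_0$ and $\delta\ge2/3$.

*Proof.* *i) (Upper bounds.)* Suppose $x>0$ satisfies $\sup_w\mathbb P(\sum_sw_sE_s>x)<\delta$. Apply Theorem 2 with $u=\rho=\sqrt x$. Take $\epsilon=1/\log A$ in the many-action limit. Take $\epsilon=A^{-1/11}$ when $N\le A^c$ and $T\ge A^2$, with $c<1$ small enough. In both cases $\eta\to0$, so $\limsup\mathfrak M(\delta)/\kappa\le\sqrt x$.

If $\delta<e^{-3/2}$, then (10) allows every $x>\log(1/\delta)$. For general $\delta$, use $\sum_sw_sE_s\le\max_sE_s$ and $\mathbb P(\max_sE_s\le x)=(1-e^{-x})^N$. This allows every $x>\log(1/(1-p))$.

*ii) (Lower bounds.)* Take block weights $w_i$ as in Theorem 1, and let $x$ solve $\mathbb P(\sum_iw_i^2E_i>x)=\delta$. With $u_i=\sqrt x/w_i$,
$$Y\ge\min\Big\{\sqrt x,\ x^{-1/2}\sum_iw_i^2E_i\Big\}.$$
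Hence $\mathbb P(Y>\rho)>\delta$ for every $\rho<\sqrt x$, and Theorem 1 gives
$$\liminf\mathfrak M_-(\delta)/\kappa\ge\sqrt x.\tag{11}$$

One block gives $x=\log(1/\delta)$, also for varying $N$. For $N$ blocks of size one,
$$1-\delta=\mathbb P\Big(\sum_iE_i\le N^2x\Big)\le\frac{(N^2x)^N}{N!}\le(eNx)^N,$$
so $x\ge p/(eN)$. This proves (a) and (b).

*iii) (Breakdown.)* For $N\ge2$, choose two blocks with weights in $[\frac13,\frac23]$, so that $w_1w_2\ge\frac29$. If $\delta\ge0.92$, then $y=\log(1/\delta)<8/85$. Therefore
$$\mathbb P(w_1^2E_1+w_2^2E_2\le y)\le\frac{y^2}{2w_1^2w_2^2}\le\frac{81}8y^2<y-\frac{y^2}2\le1-\delta.$$
Thus $x>y$ in (11), which proves the first claim of (c).

For the second claim, take $N$ blocks of size one and $u_i=u=\sqrt5/2$. As $N\to\infty$, $Y$ converges in probability to
$$\mathbb E\min\{u,E_1/u\}=\frac{1-e^{-u^2}}u>0.638.$$
Choose $N_0$ so that $\mathbb P(Y>0.637)>0.92$ for all $N\ge N_0$. For $\delta\in[2/3,0.92]$, Theorem 1 gives
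$$\underline\phi_N(\delta)\ge0.637>\sqrt{\log(3/2)}\ge\sqrt{\log(1/\delta)}.$$
Larger $\delta$ is covered by the first claim. ∎

**Remark 3.** The two regimes have different hard instances. At small $\delta$, it is asymptotically optimal for the environment to hide a single good action among all the pairs. At large $\delta$, an algorithm may rely on finding that action early by luck. The environment then does better by using random transitions to pose several searches at once.

## 6. Conclusion and Future Work

For acyclic MDPs with total reward in $[0,1]$, the many-action minimax quantile equals the bandit value to first order at every risk level below $e^{-3/2}$. For $N\ge2$, it exceeds that value at risk levels near one.

We have not located the level at which the two separate. For large $N$ it lies between $e^{-3/2}$ and $2/3$. We also do not know the exact constant beyond that level. Finally, the error term in Theorem 2 is small only when $A$ is very large compared with $N$. The leading constant at a fixed risk level with few actions and many states remains open.
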